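\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\eps}{\varepsilon}
\newcommand{\ce}{\mathtt{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\scrH}{\mathcal{H}}
\newcommand{\scrS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\opA}{\mathbb{A}}
\newcommand{\opF}{\mathbb{F}}
\newcommand{\opG}{\mathbb{G}}
\newcommand{\opM}{\mathbb{M}}
\newcommand{\NC}{\mathsf{N}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\sign}{sign}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
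\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{\bf Exact control conditions for Tikhonov regularized penalty methods\\ for hierarchical variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the inexact prox-penalization method for a monotone variational inequality posed over the zeros of a maximally monotone operator. We determine exactly which nonincreasing Tikhonov parameters, and which inner loop tolerances, force every weak limit point of the iterates to be a solution. No averaging, paramonotonicity, error bound or weak continuity is used. The answer depends on an index that measures the decay of the parameters: it must vanish in infinite dimension, and it must be finite if the method is to work in all Euclidean spaces. For parameters $t^{-a}$, the respective ranges are $a<1/2$ and $a\leq1/2$. This corrects the convergence theorem of Marschner and Staudigl and replaces its control assumption by a necessary and sufficient one.
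\end{abstract}

\section{Introduction}

\noindent Let $\scrH$ be a real Hilbert space. This paper concerns the problem
\begin{equation}\label{eq:P}\tag{P}
\VI(\opG,\scrS_0),\qquad \scrS_0:=\zer(\opA+\opF),
\end{equation}
of finding $\bar u\in\scrS_0$ with $\inner{\opG\bar u,u-\bar u}\geq0$ for all $u\in\scrS_0$. Its solution set is denoted by $\scrS_1$.

\begin{assumption}\label{ass:1}
The maps $\opF,\opG:\scrH\to\scrH$ are monotone and continuous, and $\opG$ is bounded on bounded sets. The operator $\opA:\scrH\to2^{\scrH}$ is maximally monotone and has bounded domain.
\end{assumption}

For $\alpha,\beta>0$, let $\bar u_{\alpha,\beta}(w)$ be the unique zero of $\opA+\opF+\beta\opG+\alpha(\Id-w)$. The prox-penalization method of \cite{FPSL,MS} fixes $\alpha$ and generates points with
\begin{equation}\label{eq:outer}
\norm{w^{t}-\bar u_{\alpha,\beta_t}(w^{t-1})}\leq\ce_t,\qquad t\geq1,
\end{equation}
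where $\beta_t\to0$. Marschner and Staudigl \cite[Theorem 9]{MS} state that all weak limit points of $(w^t)$ lie in $\scrS_1$ if $\opF$ and $\opG$ are Lipschitz and weakly sequentially continuous, $\sum_t\beta_t=\infty$, and $\ce_t=o(\beta_t)$. A classical example shows that this statement needs a correction.

\begin{example}[Rotation]\label{ex:rot}
Let $\scrH=\CC\cong\R^2$, $\alpha=1$, $\opF=0$ and $\opG w=\ii w$, and let $\opA$ be the normal cone of the unit disc. Then $\scrS_1=\{0\}$. The exact iterates from $w^0=1$ are $w^t=w^{t-1}/(1+\ii\beta_t)$, and they stay away from $0$ whenever $\sum_t\beta_t^2<\infty$. The proof in \cite{MS} uses its Lemma~2, which holds for paramonotone $\opG$ but fails here.
\end{example}

\subsection{Contributions}

\noindent We find the conditions on $(\beta_t,\ce_t)$ under which the conclusion of \cite{MS} holds, for arbitrary nonincreasing $(\beta_t)$. They involve two indices, both evaluated over late stretches of iterations on which $\sum\beta_t^2\leq1$. The index $\kappa$ measures the relative decay of $\beta_t$ on such stretches, and $\eta$ measures the accumulated tolerance. Theorem~\ref{th:main} shows the following.
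\begin{itemize}
\item In an infinite-dimensional space, the conclusion holds for all problems if and only if $\kappa=\eta=0$.
\item It holds for all finite-dimensional problems if and only if $\kappa<\infty$ and $\eta=0$.
\end{itemize}
Sufficiency is proved under Assumption~\ref{ass:1} alone. The counterexamples have continuous affine $\opF$ and $\opG$, so the conditions remain necessary in the smaller problem class of \cite{MS}.

For a single operator, Br\'ezis and Lions \cite{BL} proved weak convergence of the proximal point method when the step sizes are not square summable. Together with Example~\ref{ex:rot}, this suggests the condition $\sum_t\beta_t^2=\infty$. Our theorem shows that this condition is insufficient for \eqref{eq:P}, even in finite dimension and with exact steps.

The finite-dimensional results of Facchinei, Pang, Scutari and Lampariello \cite{FPSL} require $\opG$ to be paramonotone (monotone plus). Lampariello, Priori and Sagratella \cite{LPS} used rotations to exhibit the failure of an explicit Tikhonov scheme, and removed paramonotonicity by averaging. The later upper-level guarantees for merely monotone $\opG$ in \cite{SY,DMSS} also concern averages. So do those of Cortild, Marschner and Staudigl \cite{CMS} for the scheme \eqref{eq:outer}. Most recently, Bo\c{t}, Chenchene, Csetnek and Hulett \cite{BCCH} obtained last-iterate rates at the lower level and convergence of averages to a solution, under a summability condition of Attouch--Czarnecki type. In the fixed point literature, non-ergodic statements have been obtained by assuming that the increments of the iterates are small relative to the regularization \cite{Mou}, or by adding a viscosity term to the iteration \cite{CMMY}. Our conditions involve only parameters chosen by the user, and they apply to the iterates of the unmodified method.

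We do not claim convergence of the whole sequence to a single point. We also leave open the exact condition for non-monotone $(\beta_t)$, and in a fixed small dimension.

\section{Preliminaries}

\noindent We use the following standard facts \cite{BC}. Under Assumption~\ref{ass:1}, the operators $\opM:=\opA+\opF$ and $\opM+\beta\opG$ are maximally monotone. Hence their resolvents are nonexpansive, and their graphs are sequentially closed in the weak$\times$strong topology. The set $\scrS_0$ is nonempty, bounded, closed and convex. Minty's lemma gives
\begin{equation}\label{eq:minty}
\scrS_1=\{x\in\scrS_0\mid\Gap(x)\leq0\},\qquad \Gap(x):=\sup_{z\in\scrS_0}\inner{\opG z,x-z}.
\end{equation}
A nonempty monotone subset of $\scrH\times\scrH$ with bounded domain has a maximally monotone extension with bounded domain. To obtain one, take any maximal extension and add the normal cone of a large ball. Complex spaces are regarded as real ones, with the real part of the Hermitian product.

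\begin{lemma}\label{lem:shadow}
Let $\alpha=1$, $X_0\in\scrH$, and $V_t\in\opM X_t$ for $t\geq1$. Define the residuals $r_t=X_{t-1}-X_t-\beta_t\opG X_t-V_t$. The exact iterates from $w^0=X_0$ satisfy $\norm{w^t-X_t}\leq\sum_{j\leq t}\norm{r_j}$.
\end{lemma}
\begin{proof}
We have $X_t=\bar u_{1,\beta_t}(X_{t-1}-r_t)$, and $\bar u_{1,\beta_t}$ is nonexpansive.
\end{proof}

\section{Algorithm}

\subsection{The inner loop}

\noindent Our analysis uses only \eqref{eq:outer}, so any inner solver that certifies this inequality may be used. For example, suppose that $\opF+\beta_t\opG+\alpha\Id$ is $L$-Lipschitz, and let $\gamma=\alpha/L^2$. The forward-backward map
\[
v\mapsto(\Id+\gamma\opA)^{-1}\bigl(v-\gamma[\opF v+\beta_t\opG v+\alpha(v-w^{t-1})]\bigr)
\]
is then a contraction with factor $q=\sqrt{1-\alpha^2/L^2}$. It suffices to iterate it until two consecutive points are at distance at most $(1-q)\ce_t$.

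\subsection{The outer loop}

\begin{assumption}\label{ass:2}
The sequence $(\beta_t)$ is positive and nonincreasing, $\beta_t\to0$, and $\sum_t\beta_t=\infty$. The tolerances $\ce_t$ are nonnegative.
\end{assumption}

Put $s_t=\sum_{j\leq t}\beta_j$, and let $b(s)=\beta_t$ for $s\in(s_{t-1},s_t]$. The \emph{length} of a set of steps is $\sum\beta_t$, and its \emph{weight} is $\sum\beta_t^2$. We write $\sigma(p,q)=\sum_{t=p}^q\beta_t^2$. In Example~\ref{ex:rot}, length measures the angle of rotation and weight measures the damping. With $\delta_i=1-b(i+1)/b(i)$, define
\begin{align}
\kappa&:=\limsup_{n\to\infty}\ \sup\Bigl\{\sum_{i=n}^m\delta_i\Bigm| m\geq n,\ \sum_{i=n}^m b(i)\leq1\Bigr\},\label{eq:kappa}\\
\eta&:=\limsup_{p\to\infty}\ \sup\Bigl\{\sum_{t=p}^q\ce_t\Bigm| q\geq p,\ \sigma(p,q)\leq1\Bigr\}.\label{eq:eta}
\end{align}
In particular, $\eta=0$ if $\ce_t=o(\beta_t^2)$ or $\sum_t\ce_t<\infty$. An interval of steps $[p,q]$ is called \emph{flat} if $\beta_q\geq\beta_p/2$, and \emph{short} if $s_q-s_p\leq3$. It is \emph{late} if $p$ is large.

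\begin{lemma}\label{lem:schedule}
Let Assumption~\ref{ass:2} hold.
\begin{enumerate}
\item[(i)] If $\kappa<\infty$, then $\sum_t\beta_t^2=\infty$. Moreover, there is $K$ such that every sufficiently late interval of weight at most $1/2$ splits into at most $K$ flat or short intervals, consecutive ones sharing an endpoint.
\item[(ii)] If $\kappa=0$, then for each $\ell>0$ we have $\beta_q/\beta_p\to1$ as $p\to\infty$, uniformly over $q\geq p$ with $\sigma(p,q)\leq\ell$. If $\kappa>0$, there are $\delta\in(0,1)$ and arbitrarily late intervals $[p,q]$ with $\sigma(p,q)\leq2$ and $\beta_q\leq(1-\delta)\beta_p$.
\item[(iii)] If $\kappa=\infty$, then for all $k$ and $L$ there are arbitrarily large $R_0<\dots<R_k$ such that $R_{j+1}-R_j\geq L$, $b(R_{j+1})\leq e^{-2}b(R_j)$, and the steps with $s_t\in[R_0,R_k]$ have weight at most $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\sigma(p,q)=\int_{s_{p-1}}^{s_q}b$, and $b$ decreases to $0$. Thus $\sum_{i=n}^mb(i)-\sigma(p,q)\to0$ as $p\to\infty$ if $n,m$ stay within a bounded distance of $s_p,s_q$. Also,
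\begin{equation}\label{eq:deltas}
1-\frac{b(m)}{b(n)}\leq\sum_{i=n}^{m-1}\delta_i\leq\min\Bigl\{m-n,\ \log\frac{b(n)}{b(m)}\Bigr\}.
\end{equation}
These two facts give (ii), first for $\ell=1/2$ and then for all $\ell$ by subdivision.

By \eqref{eq:deltas}, $\sum_i\delta_i=\infty$. Hence $\sum_t\beta_t^2<\infty$ implies $\kappa=\infty$. To split an interval, alternate between a maximal flat interval $[p',q']$ and an interval $[q',q'']$ with $2\leq s_{q''}-s_{q'}\leq3$. Each complete pair contributes at least $1/2$ to $\sum\delta_i$, through the indices $\lfloor s_{p'}\rfloor\leq i<\lceil s_{q'+1}\rceil$. These index ranges are disjoint, so a late interval of weight at most $1/2$ contains at most $2\kappa+1$ complete pairs. This proves (i).

For (iii), take a late range in \eqref{eq:kappa} on which $\sum\delta_i$ is sufficiently large. Divide it into consecutive groups whose sums lie in $[L+2,L+3]$, discard the first group, and apply \eqref{eq:deltas}.
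\end{proof}

\section{Convergence Analysis}

\noindent Call the control $(\beta_t,\ce_t)$ \emph{admissible in $\scrH$} if, for all data on $\scrH$ satisfying Assumption~\ref{ass:1}, every sequence satisfying \eqref{eq:outer} is bounded and has all its weak limit points in $\scrS_1$.

\begin{theorem}\label{th:main}
There is an absolute constant $d_0$ such that the following holds under Assumption~\ref{ass:2}.
\begin{enumerate}
\item[(a)] If $\dim\scrH=\infty$, the control is admissible if and only if $\kappa=0$ and $\eta=0$. In that case we also have $\limsup_t\Gap(w^t)\leq0$.
\item[(b)] If $\dim\scrH<\infty$, $\kappa<\infty$ and $\eta=0$, the control is admissible, so that $\dist(w^t,\scrS_1)\to0$. Both conditions are necessary if $d_0\leq\dim\scrH<\infty$.
\end{enumerate}
The conditions remain necessary when $\opF$ and $\opG$ are required to be continuous and affine.
\end{theorem}

\begin{corollary}
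Let $\beta_t=t^{-a}$ with $0<a\leq1$, and let $\ce_t=t^{-r}$. This control is admissible in infinite dimension if and only if $a<1/2$ and $r>2a$. It is admissible in all Euclidean spaces if and only if $a\leq1/2$ and $r>2a$. The control $\beta_t=(t\log(t+1))^{-1/2}$, $\ce_t=0$, is not admissible in $\R^{d_0}$, although $\sum_t\beta_t^2=\infty$.
\end{corollary}
\begin{proof}
Let $[p,q]$ be a maximal interval of weight at most $1$. If $a<1/2$, then $q-p\sim p^{2a}$, so $\kappa=0$ by \eqref{eq:deltas}. If $a=1/2$, then $q/p\to e$, so $0<\kappa<\infty$. In both cases $\sum_{t=p}^q\ce_t$ has order $p^{2a-r}$. If $a>1/2$, then $\kappa=\infty$ by Lemma~\ref{lem:schedule}(i). For the last control, $\sigma(p,p^2)\to\log2$ and $\delta_i\to0$. The corresponding sum of the $\delta_i$ is therefore asymptotic to $\log(\beta_p/\beta_{p^2})$, which tends to infinity.
\end{proof}

We prove sufficiency in this section and necessity in Section~\ref{sec:counter}. Dividing the operators by $\alpha$, we assume from now on that $\alpha=1$.

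\subsection{Energy estimates}

\noindent Let $\eta=0$. Then the sum of the $\ce_t$ over late intervals of bounded weight tends to zero. Put
\[
x_t=\bar u_{1,\beta_t}(w^{t-1}),\qquad v_t=w^{t-1}-x_t-\beta_t\opG x_t\in\opM x_t.
\]
Since $\norm{w^t-x_t}\leq\ce_t\to0$, it suffices to study the bounded sequence $(x_t)$. Let $D$ be the diameter of $\dom\opA$, and let $C_G$ bound $\norm{\opG x}$ on this set. For $z\in\scrS_0$ and $t\geq2$, the inequality $\inner{v_t,x_t-z}\geq0$ yields
\begin{equation}\label{eq:fejer}
\norm{x_t-z}^2+2\beta_t\inner{\opG x_t,x_t-z}\leq\norm{x_{t-1}-z}^2+2D\ce_{t-1}.
\end{equation}
The main tool is a comparison of the sequence with its own shift.

\begin{lemma}\label{lem:shift}
Fix $N\geq1$. Put $d_t=x_{t+N}-x_t$, $\tau_t=s_{t+N}-s_t$ and $\Delta_t=\tau_{t-1}-\tau_t=\beta_t-\beta_{t+N}$. For $t\geq2$,
\begin{equation}\label{eq:shift}
\norm{d_t}^2+\norm{d_t-d_{t-1}}^2\leq\norm{d_{t-1}}^2+2\Delta_t\inner{\opG x_t,d_t}+2D(\ce_{t-1}+\ce_{t+N-1}).
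\end{equation}
For $1\leq p<q$, $T=q-p$ and $E=\sum_{t=p+1}^q\norm{d_t-d_{t-1}}^2$,
\begin{equation}\label{eq:interp}
\frac1T\sum_{t=p+1}^q\norm{d_t}^2\leq\frac{2ND^2}{T}+ND\sqrt{E/T}.
\end{equation}
\end{lemma}
\begin{proof}
Up to a vector of norm at most $\ce_{t-1}+\ce_{t+N-1}$, the difference $v_{t+N}-v_t$ equals
\[
d_{t-1}-d_t-\beta_{t+N}(\opG x_{t+N}-\opG x_t)+\Delta_t\opG x_t.
\]
Take the inner product with $d_t$. The monotonicity of $\opM$ and $\opG$ gives \eqref{eq:shift}.

The vectors $W_t=\sum_{j=t+1}^{t+N}(x_j-x_1)$ satisfy $\norm{W_t}\leq ND$ and $W_t-W_{t-1}=d_t$. Summation by parts gives
\[
\sum_{t=p+1}^q\norm{d_t}^2=\inner{W_q,d_q}-\inner{W_p,d_p}-\sum_{t=p+1}^q\inner{W_{t-1},d_t-d_{t-1}},
\]
and \eqref{eq:interp} follows from the Cauchy--Schwarz inequality.
\end{proof}

Set $R=2C_GDN(\beta_{p+1}-\beta_{q+N})+4D\sum_{t=p}^{q+N}\ce_t$. Summing \eqref{eq:shift} shows that $E\leq D^2+R$, and that $\norm{d_q}^2\leq\norm{d_t}^2+R$ for $p\leq t\leq q$. Therefore
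\begin{equation}\label{eq:last}
\norm{x_{q+N}-x_q}^2\leq R+\frac{2ND^2}{T}+ND\sqrt{\frac{D^2+R}{T}}.
\end{equation}
Take $N=1$, let $q\to\infty$ with $T$ fixed, and then let $T\to\infty$. We obtain $x_{q+1}-x_q\to0$, and hence $v_t\to0$. Thus every weak limit point of $(x_t)$ lies in $\scrS_0$.

\subsection{Hilbert spaces}

\begin{proof}[Proof of sufficiency in Theorem~\ref{th:main}(a)]
Fix $\ell>0$. For large $q$, let $p$ be the largest index with $\sigma(p+1,q)\geq\ell$. By Lemma~\ref{lem:schedule}(i), $p$ exists and tends to infinity with $q$. Let $N_q=\lceil1/\beta_q\rceil$. The interval $[p,q+N_q]$ has weight $\ell+o(1)$, so Lemma~\ref{lem:schedule}(ii) gives $\beta_{q+N_q}/\beta_{p+1}\to1$. Consequently $R=o(1)$, uniformly in $N\leq N_q$. Since $T\geq\ell/\beta_{p+1}^2$, inequality \eqref{eq:last} gives
\[
\limsup_{q\to\infty}\ \max_{N\leq N_q}\norm{x_{q+N}-x_q}^2\leq D^2/\sqrt\ell.
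\]
As $\ell$ is arbitrary, the left side is zero.

Now sum \eqref{eq:fejer} over $q<t\leq q+N_q$. Use $\inner{\opG x_t,x_t-z}\geq\inner{\opG z,x_t-z}$ and $s_{q+N_q}-s_q\to1$. The result is $\inner{\opG z,x_q-z}\leq o(1)$, uniformly in $z\in\scrS_0$. Hence $\limsup_q\Gap(x_q)\leq0$, and \eqref{eq:minty} completes the proof.
\end{proof}

\subsection{Euclidean spaces}

\noindent In finite dimension, the term $\inner{\opG x_t,d_t}$ in \eqref{eq:shift} can be computed to first order. The next lemma combines the asymptotic pseudotrajectory method \cite{BH} with the fact that contraction semigroups act isometrically on their limit sets \cite{DS}.

\begin{lemma}\label{lem:flow}
Let $\dim\scrH<\infty$ and $\eta=0$, and let $\Omega$ be the set of limit points of $(x_t)$. There are an affine map $V:\scrH\to\scrH$ and a constant $C$ such that every zero of $V$ in $\Omega$ belongs to $\scrS_1$, and $a_t:=\norm{Vx_t}^2$ satisfies
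\[
\inner{\opG x_t,Vx_t}=-a_t+o(1),\qquad a_{t'}=a_t+o(1),\qquad \norm{x_{t'}-x_t-\tau Vx_t}\leq C\tau^2+o(1).
\]
These estimates hold as $t\to\infty$, uniformly over $t'\geq t$ with $\tau:=s_{t'}-s_t\leq3$.
\end{lemma}
\begin{proof}
We know that $\dist(x_t,\scrS_0)\to0$. Let $z$ be the projection of $x_t$ onto $\scrS_0$, and put $m=\max_{t\leq j\leq t'}\norm{x_j-z}$. For bounded $\tau$, \eqref{eq:fejer} gives $m^2\leq2C_G\tau m+o(1)$. Hence $\norm{x_{t'}-x_t}\leq2C_G\tau+o(1)$.

Define $X(s)=x_t$ on $(s_{t-1},s_t]$. By the Arzel\`a--Ascoli argument, every sequence of translates $X(r_k+\cdot)$ with $r_k\to\infty$ has a subsequence converging locally uniformly to a Lipschitz curve $x:\R\to\Omega$. Sum \eqref{eq:fejer} and pass to the limit. At every point of differentiability, we obtain
\begin{equation}\label{eq:limit}
\inner{\dot x+\opG x,x-z}\leq0\qquad\forall z\in\scrS_0.
\end{equation}
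Thus the distance between two limit curves is nonincreasing, and $S(s)x(0):=x(s)$ defines a continuous semigroup of nonexpansive maps on $\Omega$. Translates of limit curves are limit curves, so every $S(s)$ is onto.

A nonexpansive surjection of a compact metric space onto itself is an isometry. Each $S(s)$ therefore extends uniquely to an affine isometry of $\aff\Omega$. These extensions form a continuous semigroup, whose generator $V$ is affine with skew linear part. We extend $V$ affinely to $\scrH$. The function $\norm{Vx}$ is constant along orbits in $\Omega$, and $\norm{S(\tau)x-x-\tau Vx}\leq C\tau^2$ on $\Omega$.

By \eqref{eq:limit}, zeros of $V$ in $\Omega$ solve \eqref{eq:P}. Taking $z=x(s\pm h)$ in \eqref{eq:limit} and letting $h\downarrow0$ gives $\inner{Vx+\opG x,Vx}=0$ on $\Omega$. The three estimates follow by extracting limit curves from any sequence that would violate them.
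\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{th:main}(b)]
We first show that
\begin{equation}\label{eq:nogain}
a_q\leq a_p+o(1)\quad\text{as }p\to\infty,\quad\text{uniformly over }q\geq p\text{ with }\sigma(p,q)\leq1/2.
\end{equation}
By Lemmas~\ref{lem:schedule}(i) and~\ref{lem:flow}, it is enough to treat flat intervals that are not short.

Fix $\theta\in(0,1)$ and put $N=\lceil\theta/\beta_p\rceil$. In what follows, $p$ is large depending on $\theta$, and the implied constants do not depend on $\theta$. For $p\leq t\leq q-N$, we have $\theta/2\leq\tau_t\leq2\theta$ and $\Delta_t\leq\theta^2$. Lemma~\ref{lem:flow} gives $d_t=\tau_tVx_t+O(\theta^2)$, and so
\begin{equation}\label{eq:first}
\norm{d_t}^2=\tau_t^2a_t+O(\theta^3),\qquad \inner{\opG x_t,d_t}=-\norm{d_t}^2/\tau_t+O(\theta^2).
\end{equation}
Insert the second relation in \eqref{eq:shift}, and use $1+2\Delta_t/\tau_t=(\tau_{t-1}^2-\Delta_t^2)/\tau_t^2$. After division by $\tau_{t-1}^2$, we get, for $p<t\leq q-N$,
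\[
\frac{\norm{d_t}^2}{\tau_t^2}+\frac{\norm{d_t-d_{t-1}}^2}{4\theta^2}\leq\frac{\norm{d_{t-1}}^2}{\tau_{t-1}^2}+O(\Delta_t)+\frac{8D}{\theta^2}(\ce_{t-1}+\ce_{t+N-1}).
\]
Here $\sum\Delta_t\leq2\theta$, the tolerances sum to $o(1)$, and $a_{q-N}=a_q+o(1)$. Hence
\begin{equation}\label{eq:flat}
a_q+\frac{E}{4\theta^2}\leq a_p+O(\theta),\qquad E=\sum_{t=p+1}^{q-N}\norm{d_t-d_{t-1}}^2.
\end{equation}
Since $\theta$ is arbitrary, \eqref{eq:nogain} follows.

Let $a^*=\limsup_ta_t$. Choose later and later intervals with weights in $[1/4,1/2]$, such that $a_t\to a^*$ along their right endpoints. By \eqref{eq:nogain}, $a_t\to a^*$ uniformly on these intervals. By Lemma~\ref{lem:schedule}(i), each of them contains a flat or short piece $[p,q]$ of weight at least $1/(4K)$. Late short intervals have weight $o(1)$, so this piece is eventually flat and not short.

On this piece, \eqref{eq:flat} gives $E=O(\theta^3)$, while $T=q-N-p\geq1/(5K\beta_p^2)$. Applying \eqref{eq:interp} on $[p,q-N]$ and using \eqref{eq:first}, we obtain
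\[
\theta^2a^*/4\leq O(\theta^3)+O(\theta\sqrt E)=O(\theta^{5/2}).
\]
Letting $\theta\downarrow0$ gives $a^*=0$. Thus $V$ vanishes on $\Omega$, and $\Omega\subseteq\scrS_1$.
\end{proof}

\section{Counterexamples}\label{sec:counter}

\noindent We now prove necessity. A counterexample on a closed subspace extends to the whole space: on the orthogonal complement, take $\opF=\opG=0$ and $\opA=\NC_{\{0\}}$.

\subsection{Large tolerances}

\noindent Let $\eta>0$, and take the data of Example~\ref{ex:rot}. After each exact step, move radially outwards so that
\[
|w^t|=\min\{1,\ (1+\beta_t^2)^{-1/2}|w^{t-1}|+\ce_t\}.
\]
If $\sigma(p,q)\leq1$, then $|w^q|\geq e^{-1/2}\min\{1,\sum_{t=p}^q\ce_t\}$. Hence $w^t\not\to0$, and the control is not admissible.

Example~\ref{ex:rot} also covers the case $\sum_t\beta_t^2<\infty$. In the rest of this section we assume $\sum_t\beta_t^2=\infty$ and use exact steps.

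\subsection{Infinite dimension}

\noindent Let $\kappa>0$, with $\delta$ as in Lemma~\ref{lem:schedule}(ii). We couple the rotating variable $y$ of Example~\ref{ex:rot} to an oscillator $\xi$ whose frequency changes with $\beta_t$. The oscillator gains energy when its frequency passes through $0$, and hands it to $y$ when its frequency reaches $1$. This mechanism is modelled on passage through resonance in the Landau--Zener problem \cite{Zener}.

\begin{lemma}\label{lem:excursion}
There is $c_*>0$ with the following property. For all $t_0\geq0$ and $\eps>0$, there are $c,g\in(0,\eps)$, $\mu\in(0,1]$, $|a|\leq3/\delta$ and $t_1>t_0$ such that the solution $x_t=(y_t,\xi_t)\in\CC^2$ of
\begin{equation}\label{eq:twomode}
x_{t-1}-x_t=\beta_t\bigl(\ii H(\nu_t)x_t-(0,g)\bigr),\qquad
H(\nu)=\begin{pmatrix}1&c\\c&c^2+\nu\end{pmatrix},\qquad \nu_t=\frac{\mu}{\beta_t}-a,
\end{equation}
with $x_{t_0}=0$ satisfies $\norm{x_t}\leq1$ on $[t_0,t_1]$ and $|y_{t_1}|\geq c_*$.
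\end{lemma}
\begin{proof}
Let $K$ be a large integer depending only on $\delta$. Throughout the proof, $o(1)$ and $O(\cdot)$ refer to $c\downarrow0$ with $K$ fixed.

\emph{Step 1: two blocks.} Every sufficiently late interval of weight at least $1$ contains a block of consecutive steps, of length in $[2/c,3/c]$, on which $\beta_t$ varies by a factor at most $1+c^2$. Otherwise $\beta_t$ would decay geometrically along successive blocks, and the weight would tend to zero.

Apply this just before and just after a late interval from Lemma~\ref{lem:schedule}(ii). We obtain two such blocks $I<I'$ after $t_0$, contained in an interval of weight at most $5$ on which $\beta_t\leq c^2$. Let $t_*+1$ be the first step of $I'$, and put $\varrho_t=\beta_{t_*+1}/\beta_t$. This sequence is nondecreasing, and its first value $z_0$ on $I$ is at most $1-\delta$.

\emph{Step 2: choice of scale.} We use a point selection argument in the style of \cite{HV}. Let $\mathfrak m$ be the finite measure that puts mass $\beta_t$ at $\varrho_t$ for each $t_0<t\leq t_*$. Call $(z,r)$ \emph{heavy} if $\mathfrak m([z-r,z+r])\geq1/r$. With $r_j=2^{-j}c$, the pair $(z_0,r_0)$ is heavy.

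Given $z_j$, let $z_{j+1}$ be the largest point within distance $Kr_j$ of $z_j$ for which $(z_{j+1},r_{j+1})$ is heavy, if there is such a point. Since $\mathfrak m$ is finite, the process stops at a heavy pair $(z,r)=(z_n,r_n)$, and $|z-z_j|\leq2Kr_j$ for all $j\leq n$. Dividing each of the following intervals into $2K$ equal parts gives
\begin{equation}\label{eq:mass}
\mathfrak m([z-Kr,z+Kr])\leq4K/r,\qquad \mathfrak m((z_{j+1},z_j+Kr_j])\leq4K/r_j\quad(j<n).
\end{equation}
The intervals of the second kind cover $(z,z_0]$, and $|\varrho-z|\leq3Kr_j$ on the $j$th one. Therefore
\begin{equation}\label{eq:moment}
\int_{(z,z_0]}(\varrho-z)^2\,d\mathfrak m(\varrho)\leq72K^3c=o(1).
\end{equation}

For a parameter $|\lambda|\leq K/4$ to be chosen, define
\[
\nu_t^0=\frac{\varrho_t-z}{1-z},\qquad \nu_t=(1-\lambda r)\nu_t^0+\lambda r.
\]
Since $\delta/2\leq1-z\leq1+o(1)$, the sequence $\nu_t$ is nondecreasing and has the form required in \eqref{eq:twomode}. Let $I_0$ be the set of steps in $(t_0,t_*]$ with $|\varrho_t-z|\leq Kr$. It has length at most $4K/r$. On $I_0$ we have $\nu_t^0,\nu_t=O(r)$. Before $I_0$ we have $\nu_t\leq-Kr/2$, and after $I_0$ we have $\nu_t\geq Kr/2$.

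\emph{Step 3: gaining energy.} For now take $g=r$. The matrices $Q_t=(\Id+\ii\beta_tH(\nu_t))^{-1}$ have norm at most $1$. With $\bar x_t=(-c,1)\,r/(\ii\nu_t)$, the recursion outside $I_0$ reads $x_t-\bar x_t=Q_t(x_{t-1}-\bar x_t)$. On either side of $I_0$, the sequence $1/\nu_t$ is monotone and of one sign. Telescoping therefore shows that the forcing on that side contributes at most $2\sup\norm{\bar x_t}\leq5/K$ to the solution, at all times.

On $I_0$, let $\hat\xi_t$ solve $(1+\ii\beta_t\nu_t)\hat\xi_t=\hat\xi_{t-1}+\beta_tr$, starting from zero. Then $|\hat\xi_t|\leq4K$. The vectors $\hat x_t=\hat\xi_t(-c,1)$ solve \eqref{eq:twomode} on $I_0$ with total residual $c\sum|\hat\xi_t-\hat\xi_{t-1}|=O(c)$. Put $\hat x_t=0$ before $I_0$, and $\hat x_t=Q_t\hat x_{t-1}$ after $I_0$. For all $t\geq t_0$ we then have
\begin{equation}\label{eq:hat}
\norm{x_t-\hat x_t}\leq10/K+o(1),\qquad\norm{x_t}\leq5K.
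\end{equation}
The sums $\sum_{I_0}\beta_t^2\nu_t^2$ and $r\sum_{I_0}\beta_t|\nu_t^0|$ are $O(r)$. Hence the final value of $|\hat\xi_t|$ is $|\Phi(\lambda)|+o(1)$, where
\[
\Phi(\lambda)=r\sum_{t\in I_0}\beta_te^{\ii(\varphi_t+\lambda rs_t)},\qquad \varphi_t=\sum_{j\in I_0,\ j\leq t}\beta_j\nu_j^0.
\]
Note that $|\Phi|\leq4K$ on $\R$.

Fix a smooth function $\vartheta\geq0$ of integral $1$ supported in $(0,\delta/2)$, and write $\vartheta(u)=\int\hat\vartheta(\lambda)e^{\ii\lambda u}d\lambda$. The steps with $|\varrho_t-z|\leq r$ fill an $s$-interval of length at least $1/r$, starting at some $\bar s$. On these steps $|\nu_t^0|\leq2r/\delta$. Thus $\varphi_t$ stays within $1$ of a constant wherever $\vartheta(r(s_t-\bar s))\neq0$. Since $\cos1>1/2$, for small $c$ we have
\[
\frac12\leq\Bigl|r\sum_{t\in I_0}\beta_te^{\ii\varphi_t}\vartheta(r(s_t-\bar s))\Bigr|
\leq\norm{\hat\vartheta}_{L^1}\max_{|\lambda|\leq K/4}|\Phi(\lambda)|+4K\int_{|\lambda|>K/4}|\hat\vartheta|.
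\]
For large $K$, the last term is at most $1/4$. We can then choose $\lambda$ with $|\Phi(\lambda)|\geq c_1:=1/(4\norm{\hat\vartheta}_{L^1})$. The constant $c_1$ does not depend on $K$.

\emph{Step 4: passing the energy to $y$.} Consider the steps after $I_0$ with $\varrho_t\leq z_0$, if there are any. On them, $0<\nu_t\leq4(\varrho_t-z)/\delta=o(1)$, and $\sum\beta_t^2\nu_t^2=o(1)$ by \eqref{eq:moment}. For small $\nu\geq0$, the lower eigenvalue of $H(\nu)$ lies in $[0,\nu]$. Its unit eigenvector is Lipschitz in $\nu$, uniformly in small $c$, and is parallel to $(-c,1)$ at $\nu=0$. Since $\nu_t$ is monotone, the modulus of the component of $\hat x_t$ along this eigenvector decreases by only $o(1)$ over these steps.

The remaining steps up to $t_*$ have weight at most $5$, and $\norm{H(\nu_t)}\leq2$ on them. Hence $\norm{\hat x_{t_*}}\geq e^{-10}c_1-o(1)$.

On $I'$ we have $H(\nu_t)=\Id+c\Sigma+O(c^2)$, where $\Sigma$ exchanges the two coordinates. Since $\beta_t\leq c^2$, it follows that $Q_t=\exp(-\ii\beta_t(\Id+c\Sigma))+O(c^2\beta_t)$. Over an initial part of $I'$ of length $\pi/(2c)+o(1)$, the product of the $Q_t$ is therefore a unimodular multiple of $\Sigma$, up to $o(1)$. So the first coordinate of $\hat x_t$ has modulus at least $e^{-10}c_1/2$, either at $t_*$ or at the end of this part. Call that time $t_1$.

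Choose $K$ so large that also $11/K\leq e^{-10}c_1/4$. By \eqref{eq:hat} and linearity, the lemma holds with $g=r/(5K)$ and $c_*=e^{-10}c_1/(20K)$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{th:main}(a)]
Let $B$ be the unit ball of complex $\ell^2$, with coordinates $x=(y,\xi_1,\xi_2,\dots)$. We take
\begin{gather*}
\opA=\partial\Bigl(\sum_k\eps_k|\xi_k|\Bigr)+\NC_B,\qquad \opF x=\bigl(0,(\ii\mu_k\xi_k)_k\bigr),\\
\opG x=\ii\Bigl(y+\sum_kc_k\xi_k\Bigr)(1,c_1,c_2,\dots)-\bigl(0,(\ii a_k\xi_k+g_k)_k\bigr).
\end{gather*}
We choose the coefficients inductively, together with a reference sequence $X_t\in B$. Put $h_k=2^{-k}c_*/10$, $T_0=0$ and $X_0=0$. On the $k$th epoch $(T_{k-1},T_k]$, only the coordinates $y$ and $\xi_k$ of $X_t$ may be nonzero.

Apply Lemma~\ref{lem:excursion} with $t_0=T_{k-1}$ and $\eps=h_k/(1+s_{T_{k-1}})$. This gives $c_k,g_k,\mu_k,a_k$ and a time $t_1$. Let $X_t$ follow \eqref{eq:twomode} until $t_1$, and put $\eps_k=h_k/t_1$. After $t_1$, let $X_t$ follow the exact iteration for the problem compressed to the coordinates $(y,\xi_k)$, including the ball constraint and the term $\eps_k|\xi_k|$. In this phase,
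\[
|\xi_{k,t}|\leq(|\xi_{k,t-1}|-\eps_k+2\beta_t)_+.
\]
Thus $\xi_{k,t}=0$ eventually, and then $y_t\to0$ because $\sum_t\beta_t^2=\infty$. Choose $T_k>t_1$ with $\norm{X_{T_k-1}}\leq h_k$ and $3\beta_{T_k}\leq\eps_k$, and set $X_{T_k}=0$.

The resulting data satisfy Assumption~\ref{ass:1}, and $\opF,\opG$ are continuous and affine. After its epoch, the coordinate $\xi_k$ is subject to a force of size at most $\beta_t(2c_k+g_k)\leq\eps_k$. A subgradient of $\eps_k|\cdot|$ at $0$ cancels this force. The residuals in Lemma~\ref{lem:shadow} therefore have three sources for each $k$:
\begin{itemize}
\item the force on $\xi_k$ before its epoch, which contributes at most $3h_k$;
\item the term $\eps_k|\xi_k|$ during its epoch up to $t_1$, which contributes at most $h_k$;
\item the reset at $T_k$, which contributes at most $h_k$.
\end{itemize}
The total is at most $c_*/2$. Hence the exact iterates have a weak limit point $x$ with $|y|\geq c_*/2$.

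Pairing the inclusion $0\in\opM u$ with $u$ shows that $\scrS_0$ consists of the points of $B$ at which all $\xi_k$ vanish. If $x\in\scrS_0$, then $Z=(-\ii y,0,0,\dots)\in\scrS_0$ and $\inner{\opG Z,x-Z}=|y|^2>0$. By \eqref{eq:minty}, $x\notin\scrS_1$.
\end{proof}

\subsection{Finite dimension}

\noindent Let $\kappa=\infty$. Fresh oscillators are no longer available, so we reuse one many times at small amplitude. To keep the different uses compatible with monotonicity, an additional variable moves along a self-similar path. This path is inspired by the vertical curves of Hausdorff dimension greater than two in the Heisenberg group \cite{AY}. We do not optimize the dimension.

\begin{lemma}\label{lem:track}
Let $J=10^{44}$ and $\eps_n=10^{-4n}$. There are an affine map $\opG_0$ on $\R^{J+1}$ with skew linear part, and a convergent sequence $(u_i)$ divided into consecutive groups of sizes $J,J^2,J^3,\dots$, such that
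\[
\omega(u_i,u_j):=\inner{\opG_0u_i,u_j-u_i}\geq\eps_n\qquad\text{whenever $u_i$ is in group $n$ and $j>i$}.
\]
\end{lemma}
\begin{proof}
Let $B$ be the skew form on $\R^J$ with $B(e_a,e_b)=\sign(b-a)$. Define $\opG_0$ by $\inner{\opG_0(p,\zeta),(p',\zeta')}=B(p,p')+\zeta'$. Then $\omega((p,\zeta),(p',\zeta'))=B(p,p')+\zeta'-\zeta$. To an infinite word $\mathbf a=a_0a_1\cdots$ over $\{1,\dots,J\}$, associate the point
\[
u[\mathbf a]=\Bigl(\sum_l10^{-l}e_{a_l},\ -\sum_{l<l'}10^{-l-l'}B(e_{a_l},e_{a_{l'}})\Bigr).
\]
Prepending a letter $a$ maps $(p,\zeta)$ to $(e_a+p/10,\ \zeta/100-B(e_a,p)/10)$. Doing so to both arguments divides $\omega$ by $100$. If $a_0<a_0'$, then
\[
\omega(u[\mathbf a],u[\mathbf a'])\geq1-2\bigl((10/9)^2-1\bigr)>1/2.
\]
Let group $n$ consist of the words that begin with $n-1$ letters $J$, continue with the letter $1$ and $n$ arbitrary letters, and end with $111\cdots$. List all these words lexicographically. A word of group $n$ shares a prefix of fewer than $2n$ letters with each later word, which gives the bound. The points converge to $u[JJJ\cdots]$.
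\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{th:main}(b)]
We work in $\CC\times\CC^2\times\R^{J+1}$, so that $d_0=J+7$. Let $\opF=0$ and
\[
\opG(y,z,u)=(\ii y,\ \opG_1z,\ \opG_0u),\qquad \opG_1(z_1,z_2)=(0,-\ii z_2).
\]
We construct a bounded sequence $X_t=(y_t,z_t,U_t)$ and vectors $V_t$ such that the set $\{(X_t,V_t)\}$ is monotone. The operator $\opA$ will be an extension of this set.

The construction proceeds in rounds $n\geq n_0$, where $n_0$ is large. The positive constants $c,C$ below do not depend on $n$ or $n_0$. In round $n$ we use
\[
\eps=\eps_n,\qquad K=\eps^{-2},\qquad h=\eps^5,\qquad\gamma=12\log_2(1/h).
\]
Renumber the sequence of Lemma~\ref{lem:track} so that $u_0$ is the last point of group $n_0-1$. Let $u(\rho)$, $\rho\geq0$, be its piecewise affine interpolation. The form $\omega$ is affine in each argument and vanishes on the diagonal. Expanding it shows that, if $u_i$ is in group $n$,
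\begin{equation}\label{eq:polygon}
\omega(u(\rho),u(\rho'))\geq\tfrac\eps2\min\{1,\rho'-\rho\}\qquad(i-1\leq\rho\leq i,\ \rho'\geq\rho).
\end{equation}
The lemma also gives $c\eps\leq\norm{u_i-u_{i-1}}\leq C$.

\emph{Step 1: the motion of $U_t$.} For round $n$, apply Lemma~\ref{lem:schedule}(iii) with $k=3J^n$ and $L=4K$. Place the round after the preceding one, and so late that $\beta_t\leq h$. Its weight is at most $1$. Assign three consecutive intervals $[R_j,R_{j+1}]$ to each point $u_i$ of group $n$. For a fixed $i$, denote their endpoints by $R_0<R_1<R_2<R_3$. The steps with $s_t\in[R_0,R_2]$ form \emph{stroke} $i$. Between consecutive strokes, $\beta_t$ falls by a factor greater than $2$.

Put $\Lambda=-\log b$ and $r_j=\max\{R_0,R_2-2^{j+1}K\}$. Since $\sum_{j\geq0}(\Lambda(r_j)-\Lambda(r_{j+1}))\geq2$, there is a least $j$ with $\Lambda(r_j)-\Lambda(r_{j+1})\geq2^{-j}$. Put $A=2^jK$, so that $r_j=R_2-2A$. Call the stroke \emph{fast} if $j=0$, and \emph{slow} otherwise. For a slow stroke, the minimality of $j$ gives
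\begin{equation}\label{eq:slow}
\Lambda(r_j+A)-\Lambda(r_j)\leq2K/A\leq1.
\end{equation}
Define $\psi=\psi^+-\psi^-$, where
\[
\psi^+(s)=c_0\min\Bigl\{\frac1A,\frac{(\Lambda(s)-\Lambda(r_{j+1}))_+}{K}\Bigr\},\qquad
\psi^-(s)=c_0\min\Bigl\{\frac1A,\frac{(s-r_j)_+}{A^2}\Bigr\}.
\]
The function $\psi$ is nonnegative and supported in $[r_{j+1},r_j+A]$. Its integral lies between $c_0/2$ and $5c_0/2$. We can therefore choose $c_0\in[1/3,3]$ with $\sum_t\beta_t\psi(s_t)=1$. Starting from $\rho_0=0$, let $\rho_t-\rho_{t-1}=\beta_t\psi(s_t)$ during each stroke, and keep $\rho_t$ constant otherwise. Then $U_t=u(\rho_t)$ travels from $u_{i-1}$ to $u_i$ during stroke $i$.

Call the middle third of $[r_j,r_j+A]$ the \emph{core} of the stroke. In the core, $\rho_t$ has distance at least $c$ from the integers. If $t<t'$ and one of $s_t,s_{t'}$ lies in the core, then
\begin{equation}\label{eq:core}
\rho_{t'}-\rho_t\geq c\tau,\qquad\psi^-(s_{t'})-\psi^-(s_t)\geq c\tau/A,\qquad\tau:=\min\{1,(s_{t'}-s_t)/A\}.
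\end{equation}

\emph{Step 2: pulses.} We write $z_t=\xi_t\mathbf n$, where the unit vector $\mathbf n\in\CC^2$ changes only while $\xi_t=0$. Starting from zero, and apart from the resets described below, $x_t=(y_t,\xi_t)$ obeys
\begin{equation}\label{eq:ref}
x_{t-1}-x_t=(\ii\beta_ty_t,\ \ii\nu_t\xi_t)+\beta_tf_t.
\end{equation}
Here $\nu_t=0$ unless specified otherwise, and $f_t=0$ outside pulses.

A \emph{pulse} occupies an $s$-interval of length $T=10^{-4}A/K$ inside a core. It is specified by an intensity $\Gamma\in\{h^2,\gamma\}$ and a complex affine function $\ell(y,\xi)$. With $\chi$ the tent function of height $1$ on that interval, we set
\[
f_t=\frac{\Gamma}{T}\chi(s_t)^2\,\nabla\bigl(\tfrac12|\ell|^2\bigr)(x_t),\qquad p_t=\frac{\Gamma}{T}\beta_t\chi(s_t)^2.
\]
Since $\beta_t\leq h$ and $T\geq10^{-4}$, we have $p_t\leq1$ and $\Gamma/4\leq\sum p_t\leq\Gamma$. For $\Gamma=\gamma$, it follows that $\prod(1+p_t)\geq2^{\gamma/4}=h^{-3}$.

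Take the strokes of the round in consecutive pairs. As long as $|y|\leq1/2$ at the start of a pair, we use the pair to perform a \emph{kick}. After the first failure of this condition, there are no more pulses in the round. Each kick contains one pulse that acts on $y$. Let $y^-,y^+$ be the values before and after this pulse, and let $\Pi=\prod(1+\beta_t^2)^{-1/2}\geq e^{-1/2}$ be the product over its steps. We shall ensure that
\begin{equation}\label{eq:kick}
|y^+|\geq\Pi|y^-|+h^2/100,\qquad\text{and that}\quad|y_t|\leq0.6,\quad|\xi_t|\leq2h\quad\text{at all times}.
\end{equation}

\emph{Case 1: one stroke of the pair is fast.} Keep $\xi_t=0$. In that stroke, use one pulse with $\Gamma=h^2$ and $\ell=y-y^*$, where $|y^*|=1$. Then $(1+\ii\beta_t)y_t=y_{t-1}+p_t(y^*-y_t)$, so $|y_t|\leq1/2+h^2$. Choose $y^*$ in the direction that $y^+$ would have without the pulse, or arbitrarily if $y^-=0$. Since $T=10^{-4}$, all partial products of the factors $(1+\ii\beta_t)^{-1}$ have real part at least $0.99$. Thus $|y^+|\geq\Pi|y^-|+(0.99-0.6)\sum p_t$, which gives \eqref{eq:kick}.

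\emph{Case 2: both strokes are slow.} We use three pulses of intensity $\gamma$. The first lies in the first stroke, and the other two follow each other at the start of the core of the second stroke. Let $b_1,b_2$ be the values of $\beta_t$ at the first steps of the first two pulses. From the first pulse until the reset, put
\[
a=\frac{b_2}{b_1-b_2}\in(0,1],\qquad\mathbf n=(\sqrt{1-a},\sqrt a),\qquad\nu_t=a(b_1-\beta_t)=\beta_t+(1+a)(b_2-\beta_t).
\]
Before the second pulse, $0\leq\nu_t\leq\beta_t$. By \eqref{eq:slow}, $0\leq\nu_t\leq6\beta_t$ throughout. The same inequality shows that $\sum|\nu_t|\leq0.01$ over the first pulse, and that $\sum|\nu_t-\beta_t|\leq0.01$ over the second.

The first pulse has $\ell=\xi-h$. Then $|\xi_t|\leq h$ and
\[
(1+\ii\nu_t+p_t)(\xi_t-h)=\xi_{t-1}-h-\ii\nu_th.
\]
It therefore ends with $|\xi|\geq0.98h$. As the round has weight at most $1$, the value $\xi^-$ just before the second pulse satisfies $h/2\leq|\xi^-|\leq h$.

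The second pulse has $\ell=\xi-\theta y$ with $|\theta|=h/10$. Choose the argument of $\theta$ so that $|y^-+\bar\theta\xi^-|=|y^-|+|\theta||\xi^-|$. During this pulse $\norm{x_t}$ is nonincreasing, so $|y_t|\leq0.6$. The quantities $\ell_t=\xi_t-\theta y_t$ and $Y_t=y_t+\bar\theta\xi_t$ satisfy
\begin{align*}
\bigl(1+\ii\beta_t+(1+|\theta|^2)p_t\bigr)\ell_t&=\ell_{t-1}-\ii(\nu_t-\beta_t)\xi_t,\\
(1+\ii\beta_t)Y_t&=Y_{t-1}-\ii\bar\theta(\nu_t-\beta_t)\xi_t.
\end{align*}
The first relation gives $\max|\xi_t|\leq1.12h+0.01\max|\xi_t|$, so $|\xi_t|\leq2h$. At the end of the pulse it gives $|\ell^+|\leq2h^4+0.02h$, and hence $|\xi^+|\leq h/10$. The second relation now yields
\[
|y^+|\geq\Pi\bigl(|y^-|+h^2/20\bigr)-0.002h^2-0.01h^2,
\]
which proves \eqref{eq:kick}.

The third pulse has $\ell=\xi$ and leaves $|\xi|\leq h^4$. After a further $s$-interval of length $T$, still inside the core, we reset $\xi$ to zero.

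Outside the pulses that act on $y$, we have $y_t=y_{t-1}/(1+\ii\beta_t)$. If all $J^n/2=\eps^{-11}/2$ kicks of the round were performed, \eqref{eq:kick} would give $|y|\geq e^{-1/2}/(200\eps)>1$, a contradiction. Hence in every round some pair begins with $|y|>1/2$ and $z=0$. From then on, $y$ rotates freely for a length of at least $K$.

\emph{Step 3: monotonicity.} Identify $(y,\xi)$ with $(y,\xi\mathbf n)$, and likewise for $f_t$. Define $V_t=(V_t^x,V_t^u)$ by
\[
V_t^x=(0,k_t)+\beta_tf_t,\qquad k_t=\ii\nu_tz_t-\beta_t\opG_1z_t,\qquad V_t^u=U_{t-1}-U_t-\beta_t\opG_0U_t.
\]
By \eqref{eq:ref}, the residuals of Lemma~\ref{lem:shadow} vanish except at the resets. Their norms sum to at most $\sum_{n\geq n_0}\eps_n^9$. We also have $\norm{V_t^x}\leq C\gamma h\beta_t$.

Within one kick of Case 2, $k_t=\ii ab_1z_t-\beta_t(\opG_1+\ii a)z_t$, and $(\opG_1+\ii a)\mathbf n$ is orthogonal to $\CC\mathbf n$. Consequently,
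\begin{equation}\label{eq:skew}
\inner{k_t-k_{t'},z_t-z_{t'}}=0\quad\text{unless $z_t,z_{t'}$ are both nonzero and belong to different kicks}.
\end{equation}

Fix $t<t'$. We drop the index $t$ and mark values at $t'$ by a prime. Write $\inner{V-V',X-X'}=P^x+P^u$ according to the two groups of coordinates. With $q_t=U_t-U_{t-1}$, the skewness of the linear part of $\opG_0$ gives
\begin{equation}\label{eq:Pu}
P^u=(\beta-\beta')\,\omega(U,U')+\inner{q-q',U'-U}.
\end{equation}
Let $i$ be the first stroke whose last step is at least $t$. We use the parameters of that stroke and of its round.

\emph{Suppose that $t'$ does not precede stroke $i+1$.} Then $\beta'\leq\beta/2$, $\norm q+\norm{q'}\leq C\beta/K$, and $\norm{U'-U}\leq C\min\{1,\rho'-\rho\}$. By \eqref{eq:polygon} and \eqref{eq:Pu},
\[
P^u\geq\tfrac18\beta\eps\min\{1,\rho'-\rho\}.
\]
If $[t,t']$ contains no step of a pulse, then $P^x=0$ by \eqref{eq:skew}. Otherwise $[\rho,\rho']$ contains both the integer $i$ and a value taken in a core, so $\rho'-\rho\geq c$. Then $|P^x|\leq C\gamma h\beta\leq P^u$ for large $n_0$.

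\emph{Suppose that $t'$ precedes stroke $i+1$.} Then $U$ and $U'$ lie on the segment $[u_{i-1},u_i]$. Since $\beta'\log(\beta/\beta')\leq\beta-\beta'$, we have
\[
\beta\psi(s)-\beta'\psi(s')\geq\beta'\bigl(\psi^-(s')-\psi^-(s)\bigr)-3(\beta-\beta')/K.
\]
Inserting this in \eqref{eq:Pu} gives
\[
P^u\geq(\rho'-\rho)\Bigl[\tfrac\eps2(\beta-\beta')+c\eps^2\beta'\bigl(\psi^-(s')-\psi^-(s)\bigr)\Bigr]\geq0.
\]
By \eqref{eq:skew},
\[
P^x=\beta'\inner{f-f',x-x'}+(\beta-\beta')\inner{f,x-x'}.
\]
This vanishes unless $t$ or $t'$ lies in a pulse of stroke $i$. In that case, \eqref{eq:core} gives
\begin{equation}\label{eq:budget}
P^u\geq c\eps(\beta-\beta')\tau+c\eps^2\beta'\tau^2/A.
\end{equation}
The stroke has at most two pulses, and their contributions to $P^x$ add. For each of them, $\Gamma|\ell||\ell'|\leq C\gamma h^2$ and $|\chi-\chi'|\leq CK\tau$. Moreover,
\[
\inner{\chi^2\ell-\chi'^2\ell',\ell-\ell'}\geq(\chi|\ell|-\chi'|\ell'|)^2-(\chi-\chi')^2|\ell||\ell'|.
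\]
Hence $\inner{f-f',x-x'}\geq-C\gamma K^3h^2\tau^2/A$.

Next, $\norm f\leq C\gamma Kh/A$. If $f\neq0$, then \eqref{eq:ref} gives $\norm{x-x'}\leq C\min\{1,s'-s\}\leq CA\tau$. This remains true if a reset lies between $t$ and $t'$, because then $s'-s\geq T\geq10^{-4}$. Altogether,
\[
P^x\geq-C\gamma\eps^3(\beta-\beta')\tau-C\gamma\eps^4\beta'\tau^2/A.
\]
Since $\gamma\eps^2\to0$, comparison with \eqref{eq:budget} gives $P^x+P^u\geq0$ for large $n_0$.

\emph{Step 4: conclusion.} Let $\opA$ be a maximally monotone extension of $\{(X_t,V_t)\}$ with bounded domain. Since $V_t\to0$, every limit point of $(X_t)$ lies in $\scrS_0$. Put $u_\infty=\lim_iu_i$. By Step 2, there is $\bar y$ with $1/2\leq|\bar y|\leq0.6$ such that both
\[
\bar X=(\bar y,0,u_\infty)\qquad\text{and}\qquad Z=(-\ii\bar y,0,u_\infty)
\]
are limit points. We have $\inner{\opG Z,\bar X-Z}=|\bar y|^2\geq1/4$. By \eqref{eq:minty}, $\dist(\bar X,\scrS_1)\geq1/(4\norm{\opG Z})\geq c$. By Lemma~\ref{lem:shadow}, the exact iterates have a limit point within distance $\sum_{n\geq n_0}\eps_n^9$ of $\bar X$. For large $n_0$, this point is not in $\scrS_1$.
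\end{proof}

\end{document}
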